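\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\pone}{p^{\mathrm{MF1}}}
\newcommand{\ptwo}{p^{\mathrm{MF2}}}
\newcommand{\Lan}{\mathsf L}

\title{Interference Queueing Networks: Mean-Field Bounds on the Busy Probability via Entropy Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ wireless queues in a symmetric geometry, each served at the Shannon rate determined by its non-empty neighbours. Normalise the useful signal to one, let $W$ be the noise power, and let $\xi$ be the interference when all neighbours are active. Sarotte, Soprano-Loto and Baccelli conjectured, for $W=1$, that the stationary busy probability lies between two mean-field approximations. We prove the upper bound for every $N$ and every arrival rate below the stability threshold, provided that $\xi\le 1/2$ (with any $W$), or that $\xi\le 3/2$ and $W\ge1$. For arbitrary $\xi$ the bound holds once the arrival rate is multiplied by an explicit factor, which is below $1.002$ when $W=1$ and $\xi\le5/2$. The proof compares the network seen by departures with the network seen by arrivals through the entropy production of the chain. We prove the lower bound under an explicit condition on the gains, which covers power-law path loss with weak interference uniformly in $N$. We also show that the lower bound fails for three queues at very high signal-to-noise ratio, so the conjecture does not extend to all noise levels. For $W=1$ it remains open outside our conditions.
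\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

A transmitter with an empty buffer causes no interference. Wireless queues that share a band are therefore coupled, and their stationary distribution is in general unknown. The usual remedy is to weight each interferer by its probability of being busy and to solve the resulting fixed-point equation. For network dimensioning, the sign of the error matters: one would like the real network to be no more loaded than the equation predicts.

This sign is not evident, because the approximation neglects two effects that work against each other.
\begin{itemize}
\item \textbf{Fluctuations.} The Shannon rate is convex in the interference. A fluctuating interference thus gives a better average rate than a constant one with the same mean.
\item \textbf{Correlations.} A busy queue slows its neighbours and keeps them busy. It thus meets more than the average interference exactly when it has work to do.
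\end{itemize}
Both effects are of second order in the gains, so neither can be neglected against the other, even when interference is weak.

Sarotte, Soprano-Loto and Baccelli \cite{SSB} formulated the question precisely. Their Mean-Field 1 replaces the interference by its mean. Their Mean-Field 2 replaces the activities of the neighbours by independent Bernoulli variables. On numerical evidence they conjectured \cite[Conjecture 3.27]{SSB} that the true busy probability $p$ satisfies
\begin{equation}\label{eq:conj}
\ptwo\le p\le\pone
\end{equation}
at every arrival rate below the stability threshold. They also asked for error bounds between the true system and the approximations, and whether the fixed point of Mean-Field 2 is unique.

\subsection{Related Work}

Mean-Field 1 is a symmetric instance of the cell-load equations used in cellular planning. Siomina and Yuan \cite{SY} proved that the load map is concave and has at most one fixed point. B{\l}aszczyszyn, Jovanovic and Karray \cite{BJK} compared such equations with field measurements. These works do not bound the underlying coupled queues. In \cite{SSB}, Mean-Field 1 is obtained as a limit of replica systems and the inequality $\ptwo\le\pone$ is proved, but neither value is rigorously compared with $p$.

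For the coupled queues themselves, the case $N=2$ reduces to a boundary value problem \cite{FI}. In larger networks, bounds and stability conditions have been derived by monotone comparison with systems in which some interferers are always on or always off \cite{BBHP,BJL}. Sankararaman, Baccelli and Foss \cite{SBF} computed the mean queue length exactly in a related model where every job interferes. Their rate conservation argument uses the linearity of the interference in the queue lengths, which is absent here.

Two classical tools enter our proofs. The first is the formula for the entropy production of a stationary Markov chain \cite{Schnakenberg}. The second is association, established for this model in \cite{SSB} from Harris' theorem \cite{Harris}; see \cite{MS} for a recent use in a related network. We combine it with the supermodular comparison of associated and independent vectors \cite{CV}. To our knowledge, entropy production has not previously been used to determine the sign of the error in the load equations.

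\subsection{Contributions}

Our main result is the upper bound in \eqref{eq:conj}. We prove it whenever the total interference is at most half of the useful signal, whatever the noise. In the normalisation of \cite{SSB}, where noise and signal have equal power, the interference may be as large as $3/2$ times the signal. Nothing else is required of the size or the path loss of the symmetric network, and the arrival rate may be arbitrarily close to the stability threshold. For stronger interference we obtain the bound up to an explicit factor in the arrival rate.

The idea is to measure the load at departure times. The busy probability equals the arrival rate times the mean of $1/\mu$ over departures, where $\mu$ is the current service rate. Now $1/\mu$ is concave in the interference, so Jensen's inequality would conclude if departures saw time averages. They do not. However, the excess of $\log\mu$ that they see is exactly the entropy production, which is the symmetrised relative entropy between the two points of view. The bias thus has a favourable sign, and it controls the cost of passing from $\log\mu$ to $1/\mu$. Under the above conditions on the interference, the curvature of the Shannon formula pays for this cost.

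The lower bound is less robust. We prove it under a condition on the gains that makes the total throughput submodular. This gives both inequalities in \eqref{eq:conj}, with an explicit error estimate, for power-law path loss with weak interference and for two of the three examples compared numerically in \cite{SSB}. On the other hand, the lower bound fails for three queues when the noise is much weaker than the interference. Finally, the fixed point of Mean-Field 2 is unique when no single interferer exceeds the noise, and it need not be unique otherwise.

We do not settle the conjecture for all parameters in its original normalisation. Section~\ref{sec:ext} states what is left.

\subsection{Structure of the paper}

Section~\ref{sec:setting} defines the model and the approximations. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ext} discusses variants and open problems. The Appendix proves an elementary inequality for the Shannon rate.

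\section{Setting, notation, and assumptions}\label{sec:setting}

\subsection{Description of the system}

There are $N\ge2$ queues, with lengths $q=(q_1,\dots,q_N)\in\mathbb N^N$ and activities $x_i=\mathbf 1_{\{q_i>0\}}$. The queue lengths form a Markov chain with generator
\begin{equation}\label{eq:gen}
\mathcal L\Phi(q)=\sum_i\lambda_i\bigl(\Phi(q+e_i)-\Phi(q)\bigr)+\sum_i x_i\,\mu_i(q)\bigl(\Phi(q-e_i)-\Phi(q)\bigr).
\end{equation}
Powers are expressed relative to the useful signal. The noise is $W>0$, so the signal-to-noise ratio is $1/W$. The gain from transmitter $j$ to receiver $i$ is $l_{ij}\ge0$, with $l_{ii}=0$. The service rates are
\[
\mu_i(q)=g(I_i),\qquad I_i=\sum_j l_{ij}x_j,\qquad g(I)=B\log_2\Bigl(1+\frac1{W+I}\Bigr).
\]
Unless otherwise stated, the network is \emph{symmetric}: all $\lambda_i$ equal $\lambda$, and the matrix $(l_{ij})$ is invariant under a transitive group of permutations of the queues. We set
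\[
\xi=\sum_j l_{ij},\qquad \mu^*=g(\xi),\qquad \mu^{**}=g(0),
\]
and assume throughout that $\xi>0$ and $0<\lambda<\mu^*$. The chain then has a unique stationary law $\pi$. We write $\E$ for the expectation under $\pi$, and $p=\E[x_1]$. The symbol $\log$ denotes the natural logarithm.

The model of \cite{SSB} is the \emph{ring} with $W=1$. There $l_{ij}=\ell(r)$, where $r$ is the circular distance between $i$ and $j$, and $\ell$ is one of
\[
\ell_1(r)=\bigl(A\max(r,r_0)\bigr)^{-C},\qquad \ell_2(r)=(1+Ar)^{-C},\qquad \ell_3(r)=Ae^{-Cr}.
\]

\subsection{The two mean-field approximations}

Let $\mathbf E_z$ denote the expectation when the $x_j$ are independent Bernoulli variables with parameter $z\in[0,1]$. The throughputs per queue in the two approximations are
\[
F_1(z)=z\,g(\xi z),\qquad F_2(z)=z\,\mathbf E_z[g(I_1)].
\]
Both equal $0$ at $z=0$ and $\mu^*$ at $z=1$. The representation
\begin{equation}\label{eq:stieltjes}
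g(I)=\frac{B}{\log 2}\int_W^{W+1}\frac{\mathrm ds}{s+I}
\end{equation}
shows that $-g'$ and $g''$ are positive and decreasing, and that $F_1$ is strictly increasing and concave. As in \cite{SSB}, $\pone$ is the solution of $F_1(z)=\lambda$, and $\ptwo$ is the smallest solution of $F_2(z)=\lambda$.

\section{Main Results}\label{sec:main}

\subsection{Mean-Field 1}

\begin{theorem}[Upper bound]\label{thm:upper}
Consider a symmetric network that satisfies one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $\xi\le1/2$;
\item $\xi\le 3/2$ and $W\ge1$;
\item $N=2$.
\end{enumerate}
Then $p\le\pone$ for every $\lambda<\mu^*$.
\end{theorem}

In these networks the benefit of fluctuations is never outweighed by the harm of correlations. A target on the busy probability that is met by the load equation is also met by the true system.

The conclusion is equivalent to $F_1(p)\le\lambda$. The next result bounds the possible failure of this inequality at any level of interference.

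\begin{theorem}[Arbitrary interference]\label{thm:near}
In every symmetric network and for every $\lambda<\mu^*$,
\[
F_1(p)\le(1+\delta)\lambda,\qquad\text{where}\quad \delta=\frac{(R-1)\log^3R}{1024},\quad R=\frac{\mu^{**}}{\mu^*}.
\]
\end{theorem}

If $W=1$ and $\xi\le5/2$, then $R<2.76$ and $\delta<0.002$. This range contains all the networks simulated in \cite{SSB}.

Without symmetry, the inequality survives in aggregate form.

\begin{proposition}[Heterogeneous networks]\label{prop:hetero}
Let the gains be arbitrary, and let queue $i$ have its own arrival rate $\lambda_i$ and its own Shannon rate $g_i$, with parameters $B_i$ and $W_i$. Put $\xi_i=\sum_jl_{ij}$. Assume that $\xi_i\le1/2$, $g_i(0)\le3g_i(\xi_i)$ and $0<\lambda_i<g_i(\xi_i)$ for all $i$. Then the stationary busy probabilities $p_i$ satisfy
\[
\sum_i p_i\,g_i\Bigl(\sum_j l_{ij}p_j\Bigr)\le\sum_i\lambda_i .
\]
\end{proposition}

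\subsection{Mean-Field 2}

\begin{theorem}[Lower bound and error estimate]\label{thm:lower}
Consider a symmetric network in which
\begin{equation}\label{eq:L}
g''(0)\sum_i l_{ij}l_{ik}\le|g'(\xi)|\,(l_{jk}+l_{kj})\qquad\text{for all }j\ne k.
\end{equation}
Then, for every $\lambda<\mu^*$,
\begin{equation}\label{eq:error}
p\;\ge\;\ptwo\;\ge\;\pone-\frac{2}{27}\,\frac{g''(0)}{g(\xi)+\xi g'(\xi)}\sum_j l_{1j}^2 .
\end{equation}
\end{theorem}

Condition \eqref{eq:L} asks that two transmitters which disturb the same receivers also disturb each other sufficiently. Together with Theorem~\ref{thm:upper}, it gives the full conjecture in the following cases.

\begin{corollary}[Two-sided bounds on the ring]\label{cor:ring}
On the ring with $W=1$, the inequalities \eqref{eq:conj} and \eqref{eq:error} hold for every $\lambda<\mu^*$ in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item $N=2$, with any path loss;
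\item any $N$, with path loss $\ell_1$ or $\ell_2$, exponent $C\ge1$, and $\xi\le\frac34\,2^{-C}$;
\item $N=5$, $A=1$, $C=3$, with path loss $\ell_2$ or $\ell_3$.
\end{enumerate}
In case (iii), both approximations are within $0.0042$ of $p$ for $\ell_2$, and within $0.0005$ of $p$ for $\ell_3$.
\end{corollary}

Unlike the upper bound, the lower bound is not guaranteed by the interference being small compared with the signal.

\begin{theorem}[Failure at high signal-to-noise ratio]\label{thm:counter}
On the ring with $N=3$, for every sufficiently small $\xi>0$, there exist $W\in(0,\xi)$ and $\lambda<\mu^*$ such that $p<\ptwo$.
\end{theorem}

In this regime a queue gains appreciably only when both of its neighbours are idle. Near saturation, the dynamics make that event more frequent than independence predicts.

\begin{proposition}[Number of fixed points]\label{prop:unique}
In a symmetric network with $l_{ij}\le W$ for all $i,j$, the equation $F_2(z)=\lambda$ has exactly one solution in $[0,1]$. On the ring with $N=3$ and $W=1$, there exist a gain in $(\sqrt2,3/2)$ and a rate $\lambda<\mu^*$ for which it has three.
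\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Comparison and entropy production}

We call the rates in \eqref{eq:gen} \emph{admissible} if each $\mu_i$ is a function of $(x_j)_{j\ne i}$ only and $\min\mu_i>\lambda_i>0$. Neither symmetry nor the Shannon formula is assumed in this subsection. The first lemma collects standard facts; see \cite{BJL} and \cite[Proposition 3.7 and Lemma A.3]{SSB}.

\begin{lemma}\label{lem:basic}
Let the rates be admissible, with fixed $(\lambda_i)$.
\begin{enumerate}[label=(\roman*)]
\item The chain is positive recurrent, and $\pi$ is stochastically dominated by a product of geometric laws with ratios $\lambda_i/\min\mu_i$.
\item If $\Phi$ has at most linear growth, then $\pi(\Phi)$ is continuous in the service rates.
\item If the $\mu_i$ are non-increasing and $\tilde\mu_i\le\mu_i$ are admissible, then $\pi\le_{\mathrm{st}}\tilde\pi$.
\item If the $\mu_i$ are non-increasing, then $\pi$ is associated: bounded non-decreasing functions have non-negative covariance.
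\end{enumerate}
\end{lemma}

\begin{proof}
Drive two chains by the same arrivals and the same uniformly marked potential departures. If $\tilde\mu_i(\tilde q)\le\mu_i(q)$ whenever $q\le\tilde q$, the order between the chains is preserved. This gives (iii), and it gives (i) on taking $\tilde\mu_i=\min\mu_i$.

For (ii), the geometric bound is locally uniform in the rates. It gives tightness and uniform integrability, and every limit point solves the limiting balance equations.

For (iv), Harris' theorem \cite{Harris} states that a monotone chain on a finite partially ordered set, whose jumps are all between comparable states, preserves association. Apply it to the chain with finite buffers started empty. Then let the buffer size and the time tend to infinity, in this order.
\end{proof}

Define
\[
f_i(q)=\frac{\mu_i(q)\,\pi(q+e_i)}{\lambda_i\,\pi(q)} .
\]
This is the density, with respect to $\pi$, of the state left behind by a departure from queue $i$.

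\begin{lemma}[Entropy production]\label{lem:entropy}
For admissible rates, $\E[f_i]=1$, the busy probability of queue $i$ is $p_i=\lambda_i\E[f_i/\mu_i]$, and
\begin{equation}\label{eq:entropy}
\sum_i\lambda_i\,\E\bigl[(f_i-1)\log\mu_i\bigr]=\sum_i\lambda_i\,\E\bigl[(f_i-1)\log f_i\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu_i(q+e_i)=\mu_i(q)$, the net stationary flow from $q$ to $q+e_i$ is $\lambda_i\pi(q)(1-f_i(q))$. The balance equations say that the net flow out of each state is zero. Multiply them by a function $\Phi$ of at most linear growth and sum over the states. The sums converge absolutely by Lemma~\ref{lem:basic}(i), and rearranging them gives
\begin{equation}\label{eq:parts}
\sum_i\lambda_i\,\E\bigl[(f_i-1)\bigl(\Phi(q+e_i)-\Phi(q)\bigr)\bigr]=0 .
\end{equation}
The choice $\Phi(q)=q_i$ gives $\E[f_i]=1$. Moreover $\lambda_i\E[f_i/\mu_i]=\sum_q\pi(q+e_i)=p_i$.

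Let $M$ bound the total jump rate. The balance equations at $q+e_i$ and at $q$ give
\[
\frac{\lambda_i}{M}\le\frac{\pi(q+e_i)}{\pi(q)}\le\frac{M}{\min\mu_i}.
\]
Hence $\log f_i$ is bounded and $\Phi=\log\pi$ has at most linear growth. Its increment in direction $i$ is $\log\lambda_i+\log f_i-\log\mu_i$. Insert this in \eqref{eq:parts}; the constant $\log\lambda_i$ contributes nothing because $\E[f_i]=1$.
\end{proof}

The unknown densities can now be eliminated. For $d\in\mathbb R$ and $\theta,u>0$, put
\[
h(d)=\sup_{f>0}\,(f-1)(d-\log f),\qquad
\Psi_\theta(u)=u+\theta\,h\Bigl(\frac{u-1}{\theta}-\log u\Bigr).
\]

\begin{proposition}\label{prop:master}
For admissible rates and any constants $\theta>0$ and $m_i>0$,
\[
\sum_i m_i\,p_i\le\sum_i\lambda_i\,\E\bigl[\Psi_\theta(m_i/\mu_i)\bigr].
\]
\end{proposition}

\begin{proof}
Let $u_i=m_i/\mu_i$. By Lemma~\ref{lem:entropy},
\[
m_ip_i=\lambda_i\E\bigl[u_i+(f_i-1)(u_i-1)\bigr]
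\qquad\text{and}\qquad
\sum_i\lambda_i\E\bigl[(f_i-1)(\log u_i+\log f_i)\bigr]=0 .
\]
Sum the first identity over $i$ and subtract $\theta$ times the second. This yields
\[
\sum_im_ip_i=\sum_i\lambda_i\,\E\Bigl[u_i+\theta(f_i-1)\Bigl(\frac{u_i-1}{\theta}-\log u_i-\log f_i\Bigr)\Bigr],
\]
and the quantity inside the expectation is at most $\Psi_\theta(u_i)$.
\end{proof}

\subsection{Mean-Field 1}

Put $w(J)=1/\log(1+1/J)$, so that $1/g(I)$ is proportional to $w(W+I)$. Near $u=1$, the correction $\Psi_1(u)-u$ is of order $(u-1)^4$, whereas the gap between $w$ and its tangent is of order $(u-1)^2$. The following lemma, proved in the Appendix, shows that the gap absorbs the correction on the whole range that we need.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
For $J,\bar J>0$, let
\[
u=\frac{w(J)}{w(\bar J)},\qquad v=1+(J-\bar J)\frac{w'(\bar J)}{w(\bar J)} .
\]
\begin{enumerate}[label=(\roman*)]
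\item The function $w$ is increasing and concave, and $\bar Jw'(\bar J)<w(\bar J)$.
\item If $|J-\bar J|\le1/2$, then $\Psi_1(\max(u,1/3))\le v$.
\item If $W\ge1$ and $\bar J\in[W,W+3/2]$, there exists $\theta>0$ such that $\Psi_\theta(u)\le v$ for all $J\in[W,W+3/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, cases (a) and (b)]
Let $\bar J=W+\xi\pone$ and $m=g(\xi\pone)=\lambda/\pone$. With $J=W+I_i$, the variable $u$ of Lemma~\ref{lem:tangent} is $m/\mu_i$.

In case (a), take $\theta=1$ and cap the rates by setting $\tilde\mu_i=\min(\mu_i,3m)$, so that $m/\tilde\mu_i=\max(u,1/3)$. In case (b), take $\tilde\mu_i=\mu_i$ and the value of $\theta$ given by Lemma~\ref{lem:tangent}(iii). In both cases, in every state,
\begin{equation}\label{eq:pointwise}
\Psi_\theta(m/\tilde\mu_i)\le1+(I_i-\xi\pone)\frac{w'(\bar J)}{w(\bar J)} .
\end{equation}
Since $m\ge\mu^*$, the rates $\tilde\mu_i$ are admissible. By symmetry, all queues of the modified network have the same busy probability $\tilde p$, and the stationary mean of $I_i$ in that network is $\xi\tilde p$. Apply Proposition~\ref{prop:master} to it with $m_i=m$, use \eqref{eq:pointwise}, and divide by $N\lambda$:
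\[
\frac{\tilde p}{\pone}-1\le\sigma\Bigl(\frac{\tilde p}{\pone}-1\Bigr),\qquad
\sigma=\xi\pone\,\frac{w'(\bar J)}{w(\bar J)} .
\]
Lemma~\ref{lem:tangent}(i) gives $\sigma<1$, hence $\tilde p\le\pone$. Finally $p\le\tilde p$ by Lemma~\ref{lem:basic}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near} and of Theorem~\ref{thm:upper}(c)]
Write $f=f_1$ and $u=\mu^{**}/\mu_1\in[1,R]$. Set
\[
\theta=\frac{R-1}{\log R},\qquad \phi(u)=\log u-\frac{u-1}{\theta},\qquad \omega=\frac{\log^2R}{8}.
\]
If $u=1-s+sR$ with $s\in[0,1]$, then $\phi(u)=\log(1-s+sR)-s\log R$. This is the cumulant generating function of a centred Bernoulli variable, evaluated at $\log R$. Hoeffding's lemma \cite{Hoeffding} therefore gives $0\le\phi\le\omega$.

Let $\tau=\frac12\E|f-1|$. By symmetry, the terms on each side of \eqref{eq:entropy} do not depend on $i$. Pinsker's inequality, applied to the relative entropies in both directions, gives
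\[
\E[(f-1)\log u]=-\E[f\log f]-\E[\log(1/f)]\le-4\tau^2 .
\]
Also $|\E[(f-1)\phi(u)]|\le\omega\tau$. Consequently
\begin{equation}\label{eq:bias}
\E[(f-1)u]=\theta\,\E\bigl[(f-1)(\log u-\phi(u))\bigr]\le\theta(\omega\tau-4\tau^2)\le\frac{\theta\omega^2}{16}=\delta .
\end{equation}
Since $1/g$ is concave, Jensen's inequality now gives
\[
\frac{p\,\mu^{**}}{\lambda}=\E[fu]\le\E[u]+\delta\le\frac{\mu^{**}}{g(\xi p)}+\delta\le(1+\delta)\frac{\mu^{**}}{g(\xi p)} .
\]
This is Theorem~\ref{thm:near}. If $N=2$, then $u$ takes only the values $1$ and $R$, where $\phi$ vanishes. In that case \eqref{eq:bias} holds with $0$ in place of $\delta$, and so $F_1(p)\le\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hetero}]
Take $m_i=g_i(\E[I_i])$. Then $m_i/\mu_i\ge g_i(\xi_i)/g_i(0)\ge1/3$. Apply Lemma~\ref{lem:tangent}(ii) with $J=W_i+I_i$ and $\bar J=W_i+\E[I_i]$. Since $\E[v]=1$, we get $\E[\Psi_1(m_i/\mu_i)]\le1$. Proposition~\ref{prop:master} concludes.
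\end{proof}

\subsection{Mean-Field 2}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T(x)=\sum_ix_i\,g(I_i)$ be the total throughput, so that $\E[T]=N\lambda$. Let $\Delta_j$ denote the increment when $x_j$ passes from $0$ to $1$. Fix $j\ne k$ and consider the contributions to $\Delta_j\Delta_kT$. The terms $i=j$ and $i=k$ contribute at most $-|g'(\xi)|l_{jk}$ and $-|g'(\xi)|l_{kj}$. Every other term contributes at most $g''(0)l_{ij}l_{ik}$. Thus \eqref{eq:L} gives $\Delta_j\Delta_kT\le0$; that is, $\Delta_kT$ is non-increasing.

We now use the comparison of \cite{CV}, whose proof is short for binary variables. Draw $x$ from the stationary regime, and replace its coordinates one at a time by independent Bernoulli variables with parameter $p$. Since $T$ is affine in $x_k$, the $k$-th replacement changes its mean by $-\operatorname{Cov}(x_k,\Delta_kT)$. This is non-negative, by association applied conditionally on the coordinates already replaced. Hence
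\[
N\lambda=\E[T]\le\mathbf E_p[T]=NF_2(p).
\]
As $F_2(0)=0$, the equation $F_2(z)=\lambda$ has a solution in $(0,p]$, and $\ptwo\le p$.

For the second inequality in \eqref{eq:error}, take $z=\ptwo$. Taylor's formula at $\xi z$ gives
\[
0\le F_1(\pone)-F_1(z)=F_2(z)-F_1(z)\le\tfrac12g''(0)\,z^2(1-z)\sum_jl_{1j}^2 .
\]
It remains to use $z^2(1-z)\le4/27$ and $F_1'\ge F_1'(1)=g(\xi)+\xi g'(\xi)>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ring}]
On the ring with $W=1$, condition \eqref{eq:L} reads
\[
\kappa\,(1+\xi)(2+\xi)\le\frac83,\qquad\text{where}\quad\kappa=\max_{j\ne k}\frac{1}{l_{jk}}\sum_il_{ij}l_{ik}.
\]
In case (i), $\kappa=0$.

In case (ii), the function $\ell^{-1/C}$ is non-decreasing and subadditive. For distinct $i,j,k$, the triangle inequality therefore gives $1/l_{jk}\le2^{C-1}(1/l_{ij}+1/l_{ik})$, that is, $l_{ij}l_{ik}\le2^{C-1}l_{jk}(l_{ij}+l_{ik})$. Hence $\kappa\le2^C\xi\le3/4$. Since $\xi\le3/8$, the condition holds.

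In case (iii), $\xi=2\ell(1)+2\ell(2)$ and $\kappa=2\ell(1)+\ell(1)^2/\ell(2)$. For $\ell_2$ we have $\xi<0.325$ and $\kappa<0.672$. For $\ell_3$ we have $\xi<0.105$ and $\kappa<1.1$. The products are below $2.1$ and $2.6$, respectively.

Theorem~\ref{thm:upper} applies in all three cases. The two numerical error bounds follow by evaluating \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first treat an auxiliary system. Put $y_i=1-x_i$. Let each of three queues have arrival rate $\lambda=1-\varepsilon$, and let queue $i$ have service rate $1+\beta y_jy_k$, where $\{i,j,k\}=\{1,2,3\}$ and $0\le\beta<1$. Write $\pi_\beta$ and $p_\beta$ for the stationary law and the busy probability. With $Z=\sum_ix_iy_jy_k$, flow balance reads
\begin{equation}\label{eq:flow}
\lambda=p_\beta+\tfrac{\beta}{3}\,\pi_\beta(Z).
\end{equation}
The analogue of $F_2$ is the strictly increasing function $F(z)=z+\beta z(1-z)^2$. We shall find $\varepsilon$ and $\beta>0$ such that
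\begin{equation}\label{eq:goal}
\pi_\beta(Z)>3p_\beta(1-p_\beta)^2,\qquad\text{that is,}\qquad F(p_\beta)<\lambda .
\end{equation}

\smallskip\noindent\emph{Step 1: centring.}
Let $\bar y_i=y_i-\varepsilon$. Then $Z=\sum_{j<k}y_jy_k-3y_1y_2y_3$ is the sum of an affine function of $y$ and of
\[
H=(1-3\varepsilon)\sum_{j<k}\bar y_j\bar y_k-3\,\bar y_1\bar y_2\bar y_3 .
\]
Compare $\pi_\beta$ with independent activities of parameter $p_\beta$. The affine part has the same mean under both laws. Under the second law, $Z$ has mean $3p_\beta(1-p_\beta)^2$, and $H$ has mean $O(\beta^2)$ because $\lambda-p_\beta=O(\beta)$ by \eqref{eq:flow}. Thus
\begin{equation}\label{eq:centre}
\pi_\beta(Z)-3p_\beta(1-p_\beta)^2=\pi_\beta(H)+O(\beta^2).
\end{equation}

\smallskip\noindent\emph{Step 2: first order in $\beta$, for fixed $\varepsilon$.}
The generator is $\mathcal L_0+\beta V$. Here $\mathcal L_0$ generates three independent $M/M/1$ queues, with semigroup $P_t$, and
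\[
V\Phi(q)=\sum_ix_iy_jy_k\bigl(\Phi(q-e_i)-\Phi(q)\bigr).
\]
Stationarity gives $\frac{\mathrm d}{\mathrm dt}\pi_\beta(P_tH)=-\beta\,\pi_\beta(VP_tH)$. Since $\pi_\beta(P_tH)\to\pi_0(H)=0$,
\[
\pi_\beta(H)=\beta\int_0^\infty\pi_\beta(VP_tH)\,\mathrm dt .
\]
Under the usual coupling, the unperturbed chains started from $q$ and $q-e_i$ have met by the time queue $i$ of the first one empties. This time has mean $q_i/\varepsilon$. Hence $\int_0^\infty|VP_tH(q)|\,\mathrm dt\le2\|H\|_\infty\sum_iq_i/\varepsilon$. By Fubini's theorem and Lemma~\ref{lem:basic}(ii),
\[
\lim_{\beta\downarrow0}\frac{\pi_\beta(H)}{\beta}=\int_0^\infty\pi_0(VP_tH)\,\mathrm dt .
\]
Since $\pi_0(q+e_i)=\lambda\pi_0(q)$ and $\lambda-x_i=\bar y_i$, we have $\pi_0(V\Phi)=\sum_i\pi_0(\bar y_iy_jy_k\Phi)$. Let $k_\varepsilon(t)+\varepsilon$ be the probability that one unperturbed queue, started empty, is empty at time $t$. Then
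\[
\pi_0(y_iP_t\bar y_i)=\pi_0(\bar y_iP_t\bar y_i)=\varepsilon k_\varepsilon(t).
\]
By independence, $\pi_0(VP_t(\bar y_1\bar y_2))=2\varepsilon^3k_\varepsilon(t)^2$ and $\pi_0(VP_t(\bar y_1\bar y_2\bar y_3))=3\varepsilon^3k_\varepsilon(t)^3$. Therefore
\begin{equation}\label{eq:derivative}
\lim_{\beta\downarrow0}\frac{\pi_\beta(H)}{\beta}
=3\varepsilon^3\Bigl[\,2(1-3\varepsilon)\int_0^\infty k_\varepsilon^2-3\int_0^\infty k_\varepsilon^3\,\Bigr].
\end{equation}
Both integrals are finite, by the coupling bound applied to the two products separately.

\smallskip\noindent\emph{Step 3: the sign near saturation.}
A queue started empty increases stochastically to equilibrium, so $k_\varepsilon$ is non-increasing with values in $[0,1]$. As $\varepsilon\to0$, it converges pointwise to the return probability $k_0$ of the reflected symmetric walk, and $k_0(t)\sim(\pi t)^{-1/2}$. Fatou's lemma gives $\int k_\varepsilon^2\to\infty$.

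Choose $t_0$ with $k_0(t_0)<1/3$. For small $\varepsilon$ we have $k_\varepsilon\le1/3$ on $[t_0,\infty)$, and so $\int k_\varepsilon^3\le t_0+\frac13\int k_\varepsilon^2$. The bracket in \eqref{eq:derivative} is then at least $(1-6\varepsilon)\int k_\varepsilon^2-3t_0$. Fix $\varepsilon$ small enough to make this positive. By \eqref{eq:centre} and \eqref{eq:derivative}, we can then fix $\beta>0$ for which \eqref{eq:goal} holds.

\smallskip\noindent\emph{Step 4: return to Shannon rates.}
On the ring with $N=3$, all cross gains equal $\gamma=\xi/2$. Take $W=\gamma^{1+\beta}$. Multiplying $B$ and $\lambda$ by the same constant only changes the time scale, so we may take $B=1/\log_2(1/\gamma)$. As $\gamma\to0$,
\[
g(0)\to1+\beta,\qquad g(\gamma)\to1,\qquad g(2\gamma)\to1 .
\]
The service rates thus converge to those of the auxiliary system, and $\lambda<\mu^*$ for small $\gamma$. Lemma~\ref{lem:basic}(ii) gives $p\to p_\beta$. Moreover $F_2\to F$ uniformly, so $\ptwo\to F^{-1}(\lambda)$. This limit exceeds $p_\beta$ by \eqref{eq:goal}.
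\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Write $I=I_1$ and $l_j=l_{1j}$. Differentiating the product measure gives
\[
\frac{\mathrm d}{\mathrm dz}\Bigl(z\,\mathbf E_z\Bigl[\frac1{s+I}\Bigr]\Bigr)
=\mathbf E_z\Bigl[\frac1{s+I}\Bigl(1-\sum_{j:\,x_j=1}\frac{l_j}{s+I-l_j}\Bigr)\Bigr].
\]
If $s>W\ge\max_jl_j$, each denominator in the sum exceeds $I$, so the sum is less than one. By \eqref{eq:stieltjes}, $F_2$ is strictly increasing. This proves the first assertion.

Now let $N=3$ and $W=B=1$, with common gain $\gamma$, and put $T_k=k\,g((k-1)\gamma)$. Then $T_1=1$ and
\[
F_2(z)=z(1-z)^2T_1+z^2(1-z)T_2+\tfrac13z^3T_3 .
\]
Hence $F_2'(1)=T_3-T_2$ and $F_2''(1)=2(T_1-2T_2+T_3)$. At $\gamma=\sqrt2$ we have $2^{T_2}=2$ and $2^{T_3}>2.006$. At $\gamma=3/2$ we have $2^{T_2}=49/25>125/64=2^{T_3}$.

Let $\gamma_*\in(\sqrt2,3/2)$ be the first zero of $T_3-T_2$ after $\sqrt2$. At $\gamma_*$ we have $T_2<1$, so $F_2'(1)=0<F_2''(1)$. Therefore $F_2(z_0)>F_2(1)=\mu^*$ for some $z_0\in(0,1)$. This strict inequality persists for $\gamma$ slightly below $\gamma_*$. For such $\gamma$ we also have $F_2'(1)>0$, so $F_2(z_1)<\mu^*$ for some $z_1\in(z_0,1)$. Every $\lambda\in(F_2(z_1),\mu^*)$ is then attained in each of the intervals $(0,z_0)$, $(z_0,z_1)$ and $(z_1,1)$.
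\end{proof}

\section{Extensions, variants, and open problems}\label{sec:ext}

\subsection{Possible generalizations}

The $K$-replica system of \cite{SSB} is itself a symmetric network, with $NK$ queues, gains $l_{ij}/K$ and the same $\xi$. Under condition (a) or (b) of Theorem~\ref{thm:upper}, its stationary busy probability is therefore at most $\pone$ for every finite $K$. Tori of any dimension are covered in the same way.

The proof of Theorem~\ref{thm:near} uses only that $1/g$ is positive, increasing and concave. It applies unchanged to other rate functions with these properties, such as the linearised rate $g(I)=B/(W+I)$.

\subsection{Open problems}

\begin{itemize}[leftmargin=2em]
\item Does $p\le\pone$ hold in every symmetric network? For the remaining example of \cite{SSB}, with path loss $\ell_1$ and $\xi=9/4$, we obtain it only up to the factor in Theorem~\ref{thm:near}.
\item Does $\ptwo\le p$ hold on every ring when $W=1$? Condition \eqref{eq:L} fails for that example, and for exponential path loss on long rings. Theorem~\ref{thm:counter} requires small $W$ and does not decide this case.
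\item How large must the signal-to-noise ratio be for the lower bound to fail? Our argument gives no explicit value.
\end{itemize}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:h}
We have $h(d)\le d^2/(4-d)$ for $d<4$, and $h(d)\le e^{d-1}$ for $d\ge0$.
\end{lemma}

\begin{proof}
The function maximised in the definition of $h$ is concave in $f$. Its maximum is at $f=e^s$, where $d=s+1-e^{-s}$, and it equals $h=(e^s-1)(1-e^{-s})=2\cosh s-2$. Comparing Taylor coefficients shows that $s^2+2s\sinh s\ge6(\cosh s-1)=3h$. Thus
\[
d(d+h)=s^2+2s\sinh s+h\ge4h,
\]
which is the first bound. If $d\ge0$, then $s\ge0$ and $e^{d-1}=e^s\exp(-e^{-s})\ge e^s-1\ge h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $S(z)=\sinh z/z$, and let $\Lan(z)=(\log S)'(z)=\coth z-1/z$ be the Langevin function. On $[0,\infty)$ it is increasing and concave, with $\Lan(0)=0$ and $\Lan'(0)=1/3$. In particular it is subadditive. Evaluating it at the right endpoints gives
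\begin{equation}\label{eq:langevin}
\Lan(z)\ge0.33z\ \text{ on }[0,0.35],\qquad
\Lan(z)\ge0.31z\ \text{ on }[0,1],\qquad
\Lan(z)\ge0.28z\ \text{ on }[0,1.65].
\end{equation}
Put $a=1/(2w(\bar J))$ and $b=1/(2w(J))$. Then
\begin{equation}\label{eq:param}
u=\frac ab,\qquad J=\frac{\coth b-1}{2},\qquad w'(J)=S(b)^2,\qquad
\frac{\bar Jw'(\bar J)}{w(\bar J)}=\frac{1-e^{-2a}}{2a}.
\end{equation}
Since $b$ decreases with $J$, this proves (i). It also gives
\begin{equation}\label{eq:v}
v-1=(u-1)\,r,\qquad\text{where}\quad r=\frac{S(a)\,S(a-b)}{S(b)} .
\end{equation}
We first express the gap $v-u$. If $u\ge1$, subadditivity gives
\[
r-1\ge\log r=\int_0^{a-b}\bigl(\Lan(a-z)+\Lan(z)\bigr)\,\mathrm dz\ge(a-b)\Lan(a),
\]
and therefore
\begin{equation}\label{eq:gapplus}
v-u\ge\frac{(u-1)^2}{u}\,a\Lan(a).
\end{equation}
If $u<1$, expanding $\sinh(a+(b-a))$ gives $1/r=1+X$, and
\begin{equation}\label{eq:gapminus}
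v-u=(1-u)\frac{X}{1+X},\qquad\text{where}\quad X=(1-u)\,a\,\bigl(\Lan(a)+\Lan(b-a)\bigr).
\end{equation}

\medskip\noindent\emph{Proof of (ii).}
Let $d=u-1-\log u\ge0$. For $u\ge1/3$ we must show that $h(d)\le v-u$. We distinguish four ranges.

\smallskip\noindent\emph{Range $1\le u\le4$.}
Put $t=u-1$. Concavity and $w(0+)=0$ give $w(J)-w(\bar J)\le w(1/2)=1/\log3$. Hence
\begin{equation}\label{eq:alower}
2a\ge(u-1)\log3,
\end{equation}
and so $a\ge0.549\,t$. Since $a\Lan(a)$ is increasing and $0.549\,t\le1.65$, inequality \eqref{eq:langevin} gives $a\Lan(a)\ge0.28(0.549\,t)^2\ge t^2/12$. By \eqref{eq:gapplus}, $v-u\ge t^4/(12(1+t))$. On the other hand $d\le t^2/(2+t)$, so Lemma~\ref{lem:h} gives
\[
h(d)\le\frac{t^4}{(2+t)(8+4t-t^2)} .
\]
This denominator equals $12(1+t)+4+t(4+2t-t^2)$, which exceeds $12(1+t)$ for $t\le3$.

\smallskip\noindent\emph{Range $u\ge4$.}
Inequality \eqref{eq:alower} still holds, and now gives $\bar J\le1/26$. Thus $J\le7/13$ and $2b\ge\log(20/7)>1$. By \eqref{eq:v}, $v-1=S(ub)\sinh((u-1)b)/\sinh b$, which increases with $b$ for fixed $u$. Its value at $b=1/2$ gives
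\[
u(v-1)\ge\frac{\cosh(u-\frac12)-\cosh\frac12}{\sinh\frac12}\ge\frac{e^u}{2}-3\ge u^2-u+e^{u-2}.
\]
The last step uses $(\frac12-e^{-2})e^u\ge u^2$ for $u\ge4$. Therefore $v-u\ge e^{u-2}/u=e^{d-1}\ge h(d)$.

\smallskip\noindent\emph{Range $1/3\le u<1$.}
Put $t=1-u$, so that $b-a=at/u$ and $t^2/u\le4/3$. The condition $\bar J-J\le1/2$ reads $\coth a-\coth b\le1$. It implies
\[
\frac ta=\frac1a-\frac1b\le1+\Lan(b)-\Lan(a)\le1+\frac{b-a}{3}.
\]
If $a<3t/4$, the left side exceeds $4/3$ while $b-a<1$, a contradiction. Hence $a\ge3t/4$.

For fixed $u$, the quantity $X$ increases with $a$. At $a=3t/4$, both $a$ and $b-a$ are at most one. By \eqref{eq:langevin},
\[
X\ge0.31\cdot\frac{9}{16}\cdot\frac{t^3}{u}\ge\frac{t^3}{6u}.
\]
The last quantity is at most $4/27$, so \eqref{eq:gapminus} gives $v-u\ge\frac{27}{31}\cdot\frac{t^4}{6u}\ge\frac{t^4}{7u}$. Furthermore $d<1/2$, and
\[
d=\sum_{k\ge2}\frac{t^k}{k}\le\frac{t^2}{2}+\frac{t^3}{3u}=\frac{t^2(2+u)}{6u}.
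\]
Since $(2+u)^2\le18u$ on $[1/3,1]$, Lemma~\ref{lem:h} gives $h(d)\le\frac27d^2\le t^4/(7u)$.

\smallskip\noindent\emph{Range $u<1/3$.}
We have $v\ge1-\min(\bar J,\frac12)\,w'(\bar J)/w(\bar J)$. The function $w'/w$ is decreasing, and $\bar Jw'(\bar J)/w(\bar J)$ is increasing by \eqref{eq:param}. The worst case is thus $\bar J=1/2$, which gives $v\ge1-2/(3\log3)>0.39$. Lemma~\ref{lem:h} gives $\Psi_1(1/3)=\frac13+h(\log3-\frac23)<0.386$.

\medskip\noindent\emph{Proof of (iii).}
Here $a,b\le\frac12\log2<0.35$. In \eqref{eq:gapminus} we have $0.33(1-u)ab\le X\le ab/3<0.041$. Combining this with \eqref{eq:gapplus} and \eqref{eq:langevin}, we get, on both sides of $u=1$,
\begin{equation}\label{eq:gapsmall}
v-u\ge0.31\,a^2\,\frac{(u-1)^2}{u}\ge0.31\,a^2\log^2u .
\end{equation}
As $J$ runs over $[W,W+3/2]$, the variable $u$ runs over an interval $[u_0,u_1]$ containing $1$. By concavity, $w(W+\frac32)-w(W)\le w(\frac52)-w(1)<1.53$. Also $w(W)\ge w(1)>1.44$. Hence
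\[
u_1-u_0\le3.06\,a,\qquad u_0/u_1\ge0.48,\qquad|\log u|\le0.74 .
\]
The function $\Lambda(u)=(u-1)/\log u=\int_0^1u^s\,\mathrm ds$ is increasing and concave. Its mean slope on $[u_0,u_1]$ is therefore at most its mean slope on $[0.48,1]$, which is less than $0.57$. Choose $\theta=\frac12(\Lambda(u_0)+\Lambda(u_1))$. Then $\theta\ge\frac12(\Lambda(0.48)+1)>0.85$, and $|\Lambda(u)-\theta|\le0.88\,a$ on $[u_0,u_1]$. The argument of $h$ in $\Psi_\theta(u)$ is
\[
d=\frac{\Lambda(u)-\theta}{\theta}\,\log u,\qquad\text{so that}\quad|d|\le0.3 .
\]
By Lemma~\ref{lem:h},
\[
\theta\,h(d)\le\frac{(0.88\,a)^2\log^2u}{3.7\cdot0.85}\le0.25\,a^2\log^2u .
\]
Together with \eqref{eq:gapsmall}, this proves $\Psi_\theta(u)\le v$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SSB}
P.~Sarotte, N.~Soprano-Loto, and F.~Baccelli, ``Interference queueing networks: A replica mean-field approach in the symmetric setting,'' arXiv:2606.13264, 2026.

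\bibitem{SY}
I.~Siomina and D.~Yuan, ``Analysis of cell load coupling for LTE network planning and optimization,'' \emph{IEEE Transactions on Wireless Communications}, vol.~11, 2012; arXiv:1201.4116.

\bibitem{BJK}
B.~B{\l}aszczyszyn, M.~Jovanovic, and M.~K. Karray, ``How user throughput depends on the traffic demand in large cellular networks,'' arXiv:1307.8409, 2013.

\bibitem{FI}
G.~Fayolle and R.~Iasnogorodski, ``Two coupled processors: The reduction to a Riemann--Hilbert problem,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol.~47, pp.~325--351, 1979.

\bibitem{BBHP}
T.~Bonald, S.~Borst, N.~Hegde, and A.~Prouti\`ere, ``Wireless data performance in multi-cell scenarios,'' in \emph{Proceedings of ACM SIGMETRICS/Performance}, 2004.

\bibitem{BJL}
S.~Borst, M.~Jonckheere, and L.~Leskel\"a, ``Stability of parallel queueing systems with coupled service rates,'' \emph{Discrete Event Dynamic Systems}, vol.~18, pp.~447--472, 2008.

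\bibitem{SBF}
A.~Sankararaman, F.~Baccelli, and S.~Foss, ``Interference queueing networks on grids,'' \emph{The Annals of Applied Probability}, vol.~29, pp.~2929--2987, 2019.

\bibitem{Schnakenberg}
J.~Schnakenberg, ``Network theory of microscopic and macroscopic behavior of master equation systems,'' \emph{Reviews of Modern Physics}, vol.~48, pp.~571--585, 1976.

\bibitem{Harris}
T.~E. Harris, ``A correlation inequality for Markov processes in partially ordered state spaces,'' \emph{The Annals of Probability}, vol.~5, pp.~451--454, 1977.

\bibitem{MS}
E.~Mengoli and N.~Soprano-Loto, ``System-level performance in massive ISAC networks,'' arXiv:2611.04592, 2026.

\bibitem{CV}
T.~C. Christofides and E.~Vaggelatou, ``A connection between supermodular ordering and positive/negative association,'' \emph{Journal of Multivariate Analysis}, vol.~88, pp.~138--151, 2004.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.

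\end{thebibliography}

\end{document}
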